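\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}

\title{Convex SGD Without Early Stopping: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hendrickx and Olshevsky showed that projected stochastic gradient descent on a
smooth convex loss has generalization error at most an optimization term plus
$O(\sqrt{d/n})$, where $d$ is the dimension and $n$ the number of data points.
We give a short, self-contained proof, which consists of integrating the
gradient along line segments and counting the terms of one moment. It yields
explicit constants, removes the optimization term, and needs neither convexity
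of the loss nor a condition on the step-sizes.
\end{abstract}

\noindent\textbf{Keywords:} Stochastic Gradient Descent, Generalization,
Morrey's Inequality

\section{Introduction}

Stochastic Gradient Descent (SGD) is often run for many passes over the same
data, and one would like to know that this does not lead to overfitting. Given a
loss $f(w;z)$ and a sample $S=\{z_1,\dots,z_n\}$ drawn i.i.d.\ from a
distribution $\D$, the issue is how far the population loss can exceed the
empirical loss,
\[
F(w)=E_{z\sim\D}\,f(w;z),
\qquad
\ell(w;S)=\frac1n\sum_{i=1}^n f(w;z_i),
\]
at the point returned by the method. We write $G(w)=F(w)-\ell(w;S)$ for this gap.

For smooth convex losses with bounded gradients, \citet{hardt} bound the
expected gap by a multiple of $(1/n)\sum_t\alpha_t$, where $\alpha_t$ are the
step-sizes. With the usual schedules this diverges as the method keeps running.
\citet{ho} proved that no such divergence takes place on a compact convex subset
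of $\R^d$: the expected gap of projected SGD (PSGD) is at most an optimization
term plus $O(\sqrt{d/n})$. Their theorem is the subject of this paper.

\medskip
\noindent\textbf{Where the difficulty lies.}
At a fixed $w$, the gap has mean zero. But the output of PSGD depends on $S$, so
many values of $w$ have to be controlled at once. The textbook union bound over
a grid does this at the price of a factor $\sqrt{\log n}$, which the theorem
does not have. The usual remedy is chaining over an infinite sequence of grids.

\medskip
\noindent\textbf{Problem Statement.}
We seek a proof of the full theorem that uses only calculus and basic properties
of expectation. In particular, it may not lose a logarithm, assume bounded
gradients, or depend on the shape of the feasible set.

\subsection{Literature Review}

The proof of \citet{ho} treats PSGD on one sample as an inexact gradient method
on a second sample. It combines a convergence analysis of that inexact method
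with a uniform bound on the difference of the two empirical gradients. The
latter comes from a variant of the chaining inequality of \citet{dudley}, a tail
bound for sums of random vectors, and a covering estimate.

One can instead bound $\sup_w G(w)$ directly. For Lipschitz losses, the rate
$\sqrt{d/n}$ for this supremum is known; \citet{cheng} give a recent account
based on chaining. The shortest existing route to it that we know is to
symmetrize and apply the vector contraction inequality of \citet{maurer}. The
work is then inside that inequality, which is proved by induction over the data
points from a two-point comparison lemma and a Khintchine-type lower bound.

Another route is that of \citet{carmon}, who treat approximate empirical
minimizers of bounded convex Lipschitz losses. They split off the linear part of
the loss at a population minimizer, and control the rest with a net and
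Bernstein's inequality. Their sample complexity
$\tilde O(d/\epsilon+1/\epsilon^2)$ is better than what a uniform bound can give
in their setting, but applying it to PSGD requires a convergence analysis. We
borrow their splitting. Table~\ref{tab} compares these approaches.

Both of our tools are classical. Lemma~\ref{lem:morrey} is a form of Morrey's
inequality on a convex domain \citep[Chapter 7]{gt}. Bounding a random function
by such an integral inequality goes back to \citet{grr}; see \citet{talagrand}
and \citet{bednorz} for versions involving the gradient, and \citet{yoshida} for
the use of Sobolev inequalities in parametric estimation.
Lemma~\ref{lem:moment} is a Marcinkiewicz--Zygmund-type bound, obtained by the
standard expansion of an even moment.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|m{3.5cm}||m{3.3cm}|m{4.1cm}|m{1.8cm}|}
\hline
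\textbf{Approach} & \textbf{Uniformity in $w$} & \textbf{Probabilistic Input}
& \textbf{Analyzes PSGD}\\
\hline
\citet{ho} & Chaining & Vector tail bound & Yes\\
\hline
\citet{cheng} & Chaining & Empirical process bounds & No\\
\hline
\citet{maurer} & Vector contraction & Symmetrization, Khintchine-type bound & No\\
\hline
\citet{carmon} & Net, union bound & Bernstein's inequality & Needed\\
\hline
This paper & Integration along segments & One moment, by counting & No\\
\hline
\end{tabular}
\caption{Routes to a generalization bound that does not grow with the number of
iterations. The three middle rows were developed under other hypotheses and must
be adapted to Assumption~\ref{ass}.}
\label{tab}
\end{table}

\subsection{Our Contribution}

Our contribution is the proof; we do not claim the uniform rate or either lemma
as new. \emph{The observation is that Morrey's inequality with exponent $2d$
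reduces the whole theorem to one moment of the gradient at a fixed point.} At
that exponent the inequality has constant $4R$ on every compact convex subset of
a ball of radius $R$, whatever its dimension, and the moment of order $2d$ of an
average supplies exactly the factor $\sqrt{d/n}$. We have not seen the theorem
derived in this way before.

Both lemmas are proved below, each in one paragraph, and no cited result is
used. The argument has no nets, tail bounds, symmetrization or comparison
inequalities, and it never looks at the PSGD recursion.

\section{Our Main Result}

We first state the theorem, and then prove it up to a moment estimate that is
established in Section~\ref{sec:moment}.

\subsection{Problem Settings and Statement}

All norms are Euclidean and all gradients are with respect to $w$. As is
implicit in the definition of $F$, the loss and its gradient are measurable in
$z$ and the loss is integrable. The hypotheses are those of \citet{ho}.

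\begin{assumption}\label{ass}
The set $\W\subset\R^d$ is compact and convex, and $\|w\|\le R$ on $\W$. For
each $z$, the function $f(\cdot;z)$ is convex on $\W$ and has an $L$-Lipschitz
gradient. At a minimizer $w^*$ of $F$ over $\W$,
\begin{equation}\label{eq:var}
E\,\|\nabla f(w^*;z)-E\nabla f(w^*;z)\|^2\le(\sigma^*)^2 .
\end{equation}
\end{assumption}

Eq.~\eqref{eq:var} is the bounded variance condition in the form in which the
original proof uses it; Section~\ref{sec:variance} comments on the notation.

Starting from $w_0$, with step-sizes $\alpha_t>0$ and gradient noise
$\epsilon_t$ of conditional mean zero and conditional second moment at most
$\sigma^2$, PSGD computes
\[
w_{t+1}=P_\W\big(w_t-\alpha_t[\nabla\ell(w_t;S)+\epsilon_t]\big),
\qquad
\widehat w_t=\frac{\sum_{k=0}^t\alpha_kw_{k+1}}{\sum_{k=0}^t\alpha_k},
\]
where $P_\W$ is the projection onto $\W$. With $z\sim\D$ a fresh data point, its
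generalization error is
\[
\epsilon_{\rm gen}(t,n)
=E\big[f(\widehat w_t;z)-\ell(\widehat w_t;S)\big]
=E\,G(\widehat w_t).
\]
Theorem 2 of \citet{ho} asserts that if $\alpha_t\le1/L$, then
\begin{equation}\label{eq:ho}
\epsilon_{\rm gen}(t,n)\le\bar\epsilon_{\rm opt}(t,n)
+O\!\left(\frac{\sigma^*R+LR^2\sqrt d}{\sqrt n}\right).
\end{equation}
Here, with $w^*(S)$ a minimizer of $\ell(\cdot;S)$ over $\W$,
\[
\bar\epsilon_{\rm opt}(t,n)
=\frac{\|w_0-w^*(S)\|^2}{2\sum_{k=0}^t\alpha_k}
+\sigma^2\,\frac{\sum_{k=0}^t\alpha_k^2}{\sum_{k=0}^t\alpha_k}.
\]
Since $\bar\epsilon_{\rm opt}\ge0$, the next theorem implies Eq.~\eqref{eq:ho}.

\begin{theorem}\label{thm}
Under Assumption~\ref{ass}, for all $t$ and $n$ and any step-sizes,
\[
\epsilon_{\rm gen}(t,n)\;\le\;E\sup_{w\in\W}G(w)
\;\le\;\frac{\sigma^*R+32\,LR^2\sqrt d}{\sqrt n}.
\]
\end{theorem}

The right-hand side does not involve $t$, so there is no need to stop early. The
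same bound holds for the last iterate, for any empirical minimizer, and for any
other output in $\W$. Convexity of $f$ will not be used.

We record one routine fact. Smoothness gives
\[
|f(v;z)-f(w;z)-\nabla f(w;z)^T(v-w)|\le\tfrac L2\|v-w\|^2
\qquad(v,w\in\W).
\]
By comparison with $w^*$, both $|f|$ and $\|\nabla f\|$ are bounded on $\W$ by an
integrable function of $z$. Taking expectations above thus shows that $F$ has
the continuous gradient $\nabla F(w)=E\nabla f(w;z)$, and Fubini's theorem
applies wherever we use it.

\subsection{Proof of our main result}

Let $U$ be a uniformly distributed point of $\W$, independent of $S$. Volume is
measured in the affine hull of $\W$, so $\W$ may have empty interior. We write
$E_U$ and $E_S$ for expectations over $U$ and over $S$ alone.

The plan is to compare the worst point of $\W$, which depends on the data, with
$U$, which does not. The first lemma makes this comparison for a deterministic
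function.

\begin{lemma}\label{lem:morrey}
If $h:\W\to\R$ has a continuous gradient, then
\[
\sup_{w\in\W}h(w)\le E_U\,h(U)+4R\,\big(E_U\|\nabla h(U)\|^{2d}\big)^{1/(2d)}.
\]
\end{lemma}

\begin{proof}
Fix $w\in\W$. For $0<s\le1$, the point $U_s=(1-s)w+sU$ is uniform on
$(1-s)w+s\W$. By convexity this set lies in $\W$, and it takes up a fraction
$s^{\dim\W}\ge s^d$ of its volume. So the density of $U_s$ is at most $s^{-d}$
times that of $U$, and Jensen's inequality gives
\[
E_U\|\nabla h(U_s)\|
\le\big(E_U\|\nabla h(U_s)\|^{2d}\big)^{1/(2d)}
\le s^{-1/2}\big(E_U\|\nabla h(U)\|^{2d}\big)^{1/(2d)}.
\]
Integrating along the segment between $w$ and $U$,
\[
h(w)-h(U)=\int_0^1\nabla h(U_s)^T(w-U)\,ds\le2R\int_0^1\|\nabla h(U_s)\|\,ds .
\]
Now apply $E_U$ and use $\int_0^1s^{-1/2}\,ds=2$.
\end{proof}

The second lemma bounds the moment that has just appeared. Its proof is in the
next section.

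\begin{lemma}\label{lem:moment}
If $X_1,\dots,X_n$ are independent random vectors with $EX_i=0$ and
$\|X_i\|\le B$, then
\[
\bigg(E\,\Big\|\frac1n\sum_{i=1}^nX_i\Big\|^{2d}\bigg)^{1/(2d)}
\le2B\sqrt{\frac dn}.
\]
\end{lemma}

The gradients of $f$ need not be bounded, but they become bounded once their
values at $w^*$ are subtracted. This is all that remains to be done.

\begin{proof}[Proof of Theorem~\ref{thm}]
The first inequality holds because $\widehat w_t\in\W$. For the second, define
$h$ by
\begin{equation}\label{eq:split}
G(w)=\nabla G(w^*)^Tw+h(w).
\end{equation}
The vector $\nabla G(w^*)$ is an average of $n$ independent centered vectors,
each of second moment at most $(\sigma^*)^2$. Hence
\begin{equation}\label{eq:linear}
E_S\sup_{w\in\W}\nabla G(w^*)^Tw
\le R\,\big(E_S\|\nabla G(w^*)\|^2\big)^{1/2}\le\frac{\sigma^*R}{\sqrt n}.
\end{equation}
For each fixed $u\in\W$ we have $E_S\,h(u)=0$ and
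\[
\nabla h(u)=\frac1n\sum_{i=1}^n(EY_i-Y_i),
\qquad Y_i=\nabla f(u;z_i)-\nabla f(w^*;z_i).
\]
Smoothness gives $\|Y_i\|\le2LR$, so Lemma~\ref{lem:moment} applies to
$\nabla h(u)$ with $B=4LR$. Take $E_S$ in Lemma~\ref{lem:morrey}, move it inside
the concave power by Jensen's inequality, and exchange it with $E_U$:
\begin{equation}\label{eq:rest}
E_S\sup_{w\in\W}h(w)
\le E_UE_S\,h(U)+4R\,\big(E_UE_S\|\nabla h(U)\|^{2d}\big)^{1/(2d)}
\le 0+4R\cdot8LR\sqrt{\frac dn}.
\end{equation}
By Eq.~\eqref{eq:split}, the theorem is the sum of Eqs.~\eqref{eq:linear}
and~\eqref{eq:rest}.
\end{proof}

\section{Moments of gradient differences}\label{sec:moment}

We now supply the estimate that was applied to the centered gradient differences
$EY_i-Y_i$. It involves no supremum, and can be proved by multiplying out.

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
We have
\[
E\,\Big\|\sum_{i=1}^nX_i\Big\|^{2d}
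=\sum_{i_1,\dots,i_{2d}=1}^n
E\big[(X_{i_1}^TX_{i_2})\cdots(X_{i_{2d-1}}^TX_{i_{2d}})\big],
\]
and each term is at most $B^{2d}$. If an index $i$ occurs exactly once in a
term, the product is linear in $X_i$, which is centered and independent of the
other vectors, so the term vanishes. Every other tuple $(i_1,\dots,i_{2d})$ has
at most $d$ distinct entries. It can therefore be produced by choosing $d$ of
the $2d$ positions (at most $4^d$ ways), filling them ($n^d$ ways), and letting
each remaining position copy one of the chosen ones ($d^d$ ways). The sum is thus
at most $(4nd)^dB^{2d}$. Take the root of order $2d$ and divide by $n$.
\end{proof}

The proof of Theorem~\ref{thm} is now complete.

\section{Necessity of the Vector Variance}\label{sec:variance}

\citet{ho} describe their last hypothesis as bounded variance of the gradient,
and display it as ${\rm var}\|\nabla f(w^*;z)\|\le(\sigma^*)^2$. Their Lemma 10
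uses it to bound $E\|\nabla f(w^*;z)-\nabla f(w^*;z')\|^2$ for independent
$z,z'$, which is twice the left side of Eq.~\eqref{eq:var}. This is why we read
the hypothesis as Eq.~\eqref{eq:var}. Nothing is lost by doing so, because
Eq.~\eqref{eq:ho} would be false if $\sigma^*$ controlled only the variance of
the scalar $\|\nabla f(w^*;z)\|$.

Indeed, take $d=n=R=L=1$, $\W=[-1,1]$ and $f(w;z)=Mzw$, where $M\ge1$ and $z$ is
a uniform random sign. The norm of the gradient is the constant $M$, so its
variance is zero. With $w_0=0$, $\alpha_t=1$ and no noise, we get $w_t=-z_1$ for
all $t\ge1$. Hence $\epsilon_{\rm gen}=M$ is arbitrarily large, while
$\bar\epsilon_{\rm opt}\le1/2$. Under Eq.~\eqref{eq:var} this example has
$\sigma^*=M$, so it also shows that the coefficient of $\sigma^*R$ in
Theorem~\ref{thm} cannot be lowered.

\section{Conclusion}

The bound of \citet{ho} follows from two elementary facts. A function on a
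convex set exceeds its mean by at most $4R$ times the $L^{2d}$ norm of its
gradient, and an average of $n$ independent, centered, bounded vectors has
$L^{2d}$ norm $O(\sqrt{d/n})$. The argument uses nothing about PSGD except that
its output is feasible. For the same reason, it does not address whether PSGD
enjoys a better joint dependence on $d$ and $n$, of the kind \citet{carmon}
obtain by exploiting convexity of the loss.

\end{document}
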